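# The price of nonexpansiveness for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mappings computed deterministically from $N$ evaluations of a monotone, 1-Lipschitz operator on a separable infinite-dimensional Hilbert space, and ask how small their Lipschitz constant $K$ can be. We first show that no coordinate-free formula turns every such operator into a nonexpansive mapping whose fixed points are its zeros. We then treat arbitrary adaptive Borel methods. For $\mu$-strongly monotone operators, the least worst-case constant of a mapping that fixes the solution is exactly $(1-\mu^2)^{N/2}$, so the classical forward iteration is an optimal contraction. For monotone operators, a method that reaches residual $\varepsilon$ from every point within distance one of a solution has, at best, $\ln K$ of order $1/(N\varepsilon^2)$, and this order is attained ($\varepsilon\le 1/40$, $N\ge 6/\varepsilon$). In particular, every such method with the optimal cost $O(1/\varepsilon)$ is, in the worst case, exponentially sensitive to its starting point.

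**Keywords:** Variational inequality, Extragradient method, Nonexpansive mapping, Contraction, Oracle complexity, Stability

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$, and let $A:H\to H$ be monotone and Lipschitz-continuous. We normalize the Lipschitz constant to be 1. Consider the variational inequality

$$\text{find } q\in C \text{ such that } \langle Aq,y-q\rangle\ge 0\quad\text{for all } y\in C, \tag{1.1}$$

with solution set $VI(C,A)$. For $C=H$ it is the equation $Aq=0$.

For every $\lambda>0$, the solutions of (1.1) are the fixed points of $P_C(I-\lambda A)$. This mapping is nonexpansive for small $\lambda$ if $A$ is inverse-strongly monotone. If $A$ is $\mu$-strongly monotone and $\lambda=\mu$, it is a contraction with factor $\sqrt{1-\mu^2}$, as in the work of Zarantonello [2] and Lions and Stampacchia [3]. For a general monotone $A$ it need not be nonexpansive for any $\lambda$.

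Korpelevich [4] overcame this difficulty with the extragradient method. In the strongly monotone case that method converges with a factor $1-c\mu$ rather than $1-c\mu^2$; see Tseng [5]. Peng [1] combined extragradient steps with an equilibrium problem and an infinite family of nonexpansive mappings, and pointed to the removal of inverse strong monotonicity as an improvement on earlier schemes. Yoon and Ryu [6], Lee and Kim [7], and Cai et al. [8] obtained anchored extragradient methods that reach residual $\varepsilon$ with $O(1/\varepsilon)$ evaluations. This order is optimal even for inverse-strongly monotone operators; see [9,10]. The order of the number of evaluations therefore does not distinguish the two classes.

In the schemes of [1], the equilibrium problem and the fixed point problems enter through nonexpansive mappings, while (1.1) needs a separate argument. The resolvent of $A$ is nonexpansive, but evaluating it means solving another equation. This leads to the following question. *Can problem (1.1) be handled by a nonexpansive mapping computed from finitely many values of $A$? If not, how close to nonexpansive can such a mapping be, and at what cost?*

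We answer this question for deterministic methods with $N$ evaluations in a separable infinite-dimensional space. The lower bounds hold already for $C=H$.

1. No coordinate-free method always produces a nonexpansive mapping whose fixed point set is the solution set (Theorem 3.1).
2. Among all Borel methods that fix the solution of every $\mu$-strongly monotone problem, the least Lipschitz constant is exactly $(1-\mu^2)^{N/2}$ (Theorem 3.2).
3. Among all Borel methods that reach residual $\varepsilon$ from distance at most one, the least Lipschitz constant is $\exp(\Theta(1/(N\varepsilon^2)))$, for $\varepsilon\le1/40$ and $N\ge 6/\varepsilon$ (Theorems 3.3 and 3.4).

Thus a prescribed Lipschitz bound $K>1$ raises the cost to order $\varepsilon^{-2}$ for monotone operators, whereas $K=1$ is available at cost $O(\varepsilon^{-1})$ for inverse-strongly monotone ones.

The closest earlier results known to us concern particular methods or fixed coefficients. Gorbunov et al. [11] showed that the operators behind the extragradient and optimistic gradient updates can fail to be inverse-strongly monotone. Burrage and Butcher [12], Dahlquist and Jeltsch [13], and Sanz-Serna and Zygalakis [14] studied contractivity of Runge–Kutta methods. The idea of varying the derivative independently at different stages comes from that theory. Ryu [15] proved an impossibility theorem for fixed point encodings by resolvent splitting. Attia and Koren [16] proved exponential instability of Nesterov's method in convex minimization.

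Our proofs also use resisting oracles [17], random embeddings as in [18], logarithmically slow rotations in the spirit of John [19], and a shift operator of the kind used in [10]. The main new tool is Lemma 3.1. It finds two nearby starting points from which an arbitrary, possibly discontinuous, method makes essentially the same decisions.

## 2. Preliminaries

From now on, $H$ is separable and infinite-dimensional, and $N\ge1$. On any real Hilbert space, $\mathcal M(\mu,L)$ denotes the class of everywhere defined mappings $A$ such that

$$\langle Au-Av,u-v\rangle\ge\mu\|u-v\|^2,\qquad \|Au-Av\|\le L\|u-v\|\quad\text{for all }u,v.$$

Put $\mathcal M_+=\bigcup_{\mu>0}\mathcal M(\mu,1)$. If $\mu>0$, each $A\in\mathcal M(\mu,L)$ has a unique zero $q$, and $\|y-q\|\le\|Ay\|/\mu$ for all $y$. We write $[t]_0^1=\min\{1,\max\{0,t\}\}$.

An *$N$-evaluation method* consists of mappings $\varphi_n:H^n\to H$, $1\le n\le N+1$, which do not depend on $A$. Given $A$ and $x$, it computes

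$$y_n=\varphi_n(x,Ay_1,\dots,Ay_{n-1}),\qquad S_Ax=y_{N+1}.$$

We call $y_1,\dots,y_N$ the queries. The method is *Borel* if every $\varphi_n$ is Borel measurable. It is *coordinate-free* if

$$\varphi_n(x,a_1,\dots,a_{n-1})=x+\sum_{i<n}c_{ni}a_i,$$

where the $c_{ni}$ are arbitrary functions of the inner products among $a_1,\dots,a_{n-1}$. This allows adaptive step sizes, line searches of bounded length, and projections onto half-spaces built from the computed points and values.

A method is *$K$-stable* on a class of operators if $S_A$ is $K$-Lipschitz for every $A$ in the class. It has *accuracy $\varepsilon$* on the class if, for every such $A$,

$$Aq=0,\quad\|x-q\|\le1\quad\Longrightarrow\quad\|AS_Ax\|\le\varepsilon .$$

If $u\neq0$ and $v\perp u$, then

$$Jw=\big(\langle u,w\rangle v-\langle v,w\rangle u\big)/\|u\|^2 \tag{2.1}$$

defines a skew-adjoint operator with $Ju=v$ and $\|J\|=\|v\|/\|u\|$. For any bounded skew-adjoint $J$ and $\nu\ge0$, we have $\nu I+J\in\mathcal M(\nu,\sqrt{\nu^2+\|J\|^2})$.

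Given distinct points $z_1,z_2,\dots$, put

$$d_1\equiv1,\qquad d_i(y)=\min\{1,\operatorname{dist}(y,\{z_1,\dots,z_{i-1}\})\}\quad(i\ge2).$$

These functions are 1-Lipschitz, $d_j(z_j)>0$, and $d_i(z_j)=0$ for $i>j$.

**Lemma 2.1.** Let $A_0,A_1\in\mathcal M(\mu,L)$ and let $\chi$ be a Lipschitz function with values in $[0,1]$. Suppose that, for every $u$,

$$\|A_1u-A_0u\|\,\limsup_{v\to u}\frac{|\chi(v)-\chi(u)|}{\|v-u\|}\le\kappa .$$

Then $A=(1-\chi)A_0+\chi A_1$ belongs to $\mathcal M(\mu-\kappa,L+\kappa)$.

**Proof.** We have

$$Av-Au=(1-\chi(v))(A_0v-A_0u)+\chi(v)(A_1v-A_1u)+(\chi(v)-\chi(u))(A_1u-A_0u).$$

Hence the continuous function $t\mapsto\langle A(u+th),h\rangle$ has lower right Dini derivative at least $(\mu-\kappa)\|h\|^2$ everywhere. Likewise, $t\mapsto\|A(u+th)-Au\|$ has upper right Dini derivative at most $(L+\kappa)\|h\|$. Comparing $t=0$ with $t=1$ gives the result. ∎

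**Lemma 2.2.** Let $A_0,A_1\in\mathcal M(\mu,L)$ with $L\le1$ and $A_0w=A_1w$, and let $a,\kappa>0$. There is $A\in\mathcal M(\mu-\kappa,L+\kappa)$ such that $Au=A_0u$ for $\|u-w\|\ge a$, $Au=A_1u$ for $\|u-w\|\le ae^{-2/\kappa}$, and $\|Au-A_0u\|\le2a$ for all $u$.

**Proof.** Since $\|A_1u-A_0u\|\le2\|u-w\|$, Lemma 2.1 applies with $\chi(u)=[\frac\kappa2\ln(a/\|u-w\|)]_0^1$ and $\chi(w)=1$. ∎

A *tableau* of length $l$ is a family of real numbers $\theta_j$ $(1\le j\le l+1)$ and $c_{ji}$ $(1\le i<j\le l+1)$. Given $\beta>0$, define $r_j\ge0$ recursively by

$$r_j^2=\theta_j^2+\beta^2\sum_{i=1}^{j-1}c_{ji}^2r_i^2. \tag{2.2}$$

**Lemma 2.3.** Suppose that vectors $\xi_j,\psi_i$ satisfy $\xi_j=\theta_j\xi_0+\sum_{i=1}^{j-1}c_{ji}\psi_i$ and $\|\psi_i\|\le\lambda\|\xi_i\|$. Then

$$\|\xi_j\|\le\|\xi_0\|\,r_j\,(1+\lambda^2/\beta^2)^{(j-1)/2}\qquad(1\le j\le l+1).$$

**Proof.** Put $b=1+\lambda^2/\beta^2$. By induction and the Cauchy–Schwarz inequality,

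$$\|\xi_j\|\le\|\xi_0\|\Big(|\theta_j|+\sum_{i=1}^{j-1}|c_{ji}|\lambda r_ib^{(i-1)/2}\Big)\le\|\xi_0\|r_j\Big(1+(b-1)\sum_{i=1}^{j-1}b^{i-1}\Big)^{1/2}.$$

The last factor equals $b^{(j-1)/2}$. ∎

The following estimate for Halpern's iteration is due, up to constants, to Sabach and Shtern [20].

**Lemma 2.4.** Let $S$ be a nonexpansive self-mapping of a normed space with a fixed point $u_*$. Let $D=\|u_0-u_*\|$ and $u_n=\frac2{n+2}u_0+\frac n{n+2}Su_{n-1}$. Then $u_0\mapsto u_n$ is nonexpansive, $\|u_n-u_*\|\le D$, and $\|u_n-Su_n\|\le8D/(n+3)$.

**Proof.** The first two assertions follow by induction and give $\|u_0-Su_n\|\le2D$. The numbers $e_n=(n+2)(n+3)\|u_{n+1}-u_n\|$ then satisfy $e_0\le4D$ and $e_n\le e_{n-1}+4D$. Hence $\|u_{n+1}-u_n\|\le4D/(n+3)$. Also $\|u_{n+1}-Su_n\|\le4D/(n+3)$. ∎

## 3. The main results

We begin with coordinate-free methods, for which the mechanism is easiest to see. Two nearby runs can have identical inner products while every evaluation pushes them apart in a new direction.

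**Theorem 3.1.** For no $N$ is there a coordinate-free $N$-evaluation method such that, for every $A\in\mathcal M_+$, the mapping $S_A$ is nonexpansive and $\operatorname{Fix}(S_A)=A^{-1}(0)$.

**Proof.** Suppose there is such a method. Take orthonormal vectors $f_0,\dots,f_N$ and start at $x=f_0$. Answer the $j$-th distinct query $z_j$, and any repetition of it, with

$$a_j=\tfrac12z_j+\frac1{4N}\sum_{i=1}^jd_i(z_j)f_i .$$

If there are $l$ distinct queries, these are values of $A=\frac12I+\frac1{4N}\sum_{i=1}^ld_i(\cdot)f_i\in\mathcal M(\frac14,\frac34)$. By induction, $x,a_1,\dots,a_l$ is a basis of $V=\operatorname{span}\{f_0,\dots,f_l\}$. Since $Ax\ne0$, we have $S_Ax=x+\sum_jb_ja_j$ with some $b_j\ne0$.

Let $e_0,\dots,e_l$ be the standard basis of $\mathbb R^{l+1}$. For $\nu\ge0$, define a linear mapping $W:V\to\mathbb R^{l+1}$ recursively by

$$Wx=e_0,\qquad Wa_j=\nu Wz_j+\tfrac14e_j .$$

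Then $Wz_j\perp e_j$. For $\nu=0$ we have $\|Wz_j\|\ge1$ and $\|WS_Ax\|^2=1+\frac1{16}\sum_j b_j^2$. By continuity, we can fix $\nu\in(0,\frac14)$ such that $\|Wz_j\|\ge\frac12$ for all $j$ and $\|WS_Ax\|>1$.

For small $\rho>0$, put $T=I-\frac12\rho^2W^*W$ and $Oz=Tz\oplus\sqrt{I-T^2}\,z$, with the second summand placed in a copy of $V$ inside $V^\perp$. Then $O:V\to H$ is a linear isometry, and $D=O-I$ satisfies $D^*D=\rho^2W^*W$. Thus $Da_j-\nu Dz_j$ is orthogonal to $Dz_j$ and has norm at most $\frac12\|Dz_j\|$. By (2.1), $Da_j=(\nu I+J_j)Dz_j$ with $J_j$ skew-adjoint and $\|J_j\|\le\frac12$.

Apply Lemma 2.2, with $\kappa=\nu/(2N)$, on disjoint balls about the $z_j$. This gives $A'\in\mathcal M(\nu/2,1)$ such that

$$A'y=a_j+(\nu I+J_j)(y-z_j)$$

on a ball about $z_j$ whose radius does not depend on $\rho$. For small $\rho$ we therefore have $A'z_j=a_j$ and $A'Oz_j=Oa_j$.

The run on $A'$ from $x$ is the original run. Since $O$ preserves inner products, the run from $Ox$ is its image under $O$. Consequently,

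$$\|S_{A'}Ox-S_{A'}x\|=\rho\|WS_Ax\|>\rho=\|Ox-x\|,$$

a contradiction. ∎

A general method may round its data, use preferred coordinates, or take arbitrarily fine differences. The next lemma deals with all of these possibilities.

**Lemma 3.1.** Let $0<\mu<\nu<L<1$, $\beta>0$ and $\nu^2+\beta^2\le L^2$. Suppose that a Borel $N$-evaluation method is $K$-stable and has accuracy $\varepsilon$ on $\mathcal M(\mu,1)$. Let $F\in\mathcal M(\nu,L)$ act on a finite-dimensional space $E_0$, with zero $p$, and put $G=F-\nu I$. Let $z_0\ne0$ satisfy $\|z_0-p\|<1$. Then, for every $\delta>0$, there is a tableau of length $l\le N$ such that the points

$$\bar z_j=\theta_jz_0+\sum_{i=1}^{j-1}c_{ji}G\bar z_i \tag{3.1}$$

and the numbers (2.2) satisfy $\|F\bar z_{l+1}\|\le\varepsilon+\delta$ and $r_{l+1}\le K+\delta$.

**Proof.** Put $R=2\|z_0\|+2\|p\|+1+\varepsilon/\mu$ and let $\kappa>0$ be small. The constants in $O(\kappa)$ depend only on the data of the lemma. Put

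$$R_1=Re^{1/\kappa},\qquad \chi(y)=[1-\kappa\ln(\|y\|/R)]_0^1,\qquad\chi(0)=1.$$

Thus $\chi(y)=1$ for $\|y\|\le R$, and $\chi(y)=0$ for $\|y\|\ge R_1$.

*Step 1. Configurations.* Let $E=E_0\oplus\mathbb R^N$, let $\pi$ be the projection onto $E_0$, and let $f_1,\dots,f_N$ be the standard basis of the second summand. Put $g_0=z_0$. A *configuration* is a sequence $z_1,\dots,z_{l+1}$ in $E$, with $l\le N$ and $\|z_j\|\le2R_1$, such that

$$z_j\in\operatorname{span}\{g_0,\dots,g_{j-1}\},\qquad\text{where}\quad g_j=G\pi z_j+\frac\kappa N\sum_{i=1}^jd_i(z_j)f_i\quad(1\le j\le l). \tag{3.2}$$

For $0<s\le\kappa$, call it *$s$-separated* if $\|z_i-z_j\|\ge s$ for $1\le i<j\le l$.

In that case the $f_j$-coordinate of $g_j$ is at least $\kappa s/N$, and its $f_i$-coordinates vanish for $i>j$. Hence $g_0,\dots,g_l$ are linearly independent. By back substitution, their coordinate functionals are bounded uniformly over all $s$-separated configurations. The expansions $z_j=\theta_jg_0+\sum_{i=1}^{j-1}c_{ji}g_i$ define a tableau, and $\bar z_j=\pi z_j$ satisfies (3.1).

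*Step 2. Two copies of a configuration.* For a self-adjoint $T$ on $E$ with $0\le T\le I$, define isometries $\iota,\iota':E\to E^3$ by

$$\iota z=(\sqrt T z,\sqrt{I-T}z,0),\qquad\iota'z=(\sqrt Tz,0,\sqrt{I-T}z), \tag{3.3}$$

and put $D=\iota'-\iota$. Then $D^*D=2(I-T)$.

We claim that for each $s\in(0,\kappa]$ there are $\rho=\rho(s)\in(0,\kappa]$ and $\eta=\eta(s)\in(0,\min\{s,\kappa\rho\}]$ with the following property. Every $s$-separated configuration admits an operator $T$ and a mapping $\widehat G:E^3\to E^3$ such that:

(a) $\widehat G+\nu I\in\mathcal M(\nu-O(\kappa),L+O(\kappa))$ and $\sup\|\widehat G-\iota G\pi\iota^*\|=O(\kappa)$;

(b) for $1\le j\le l$, $\widehat G$ equals $\iota g_j$ on the closed $\eta$-ball about $\iota z_j$, and equals $\iota'g_j$ on the closed $\eta$-ball about $\iota'z_j$;

(c) $\|Dz_0\|=\rho$ and $\|Dz_{l+1}\|\ge\rho(r_{l+1}-\kappa)$.

To prove this, take $\tau>0$, put $\omega_0=1$, and define

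$$\tilde r_j=\Big(\theta_j^2+\sum_{i=1}^{j-1}c_{ji}^2\omega_i^2\Big)^{1/2},\qquad \omega_j=\begin{cases}\beta\tilde r_j,&\tilde r_j\ge\tau,\\0,&\tilde r_j<\tau.\end{cases}$$

Then $\tilde r_j\le r_j$ and $r_j-\tilde r_j\le\sum_{i=1}^{j-1}|c_{ji}|(r_i-\tilde r_i+\tau)$. The coefficients are uniformly bounded, so we can choose $\tau=\tau(s)$ such that $\tilde r_{l+1}\ge r_{l+1}-\kappa$.

Let $Q\ge0$ vanish on $\{g_0,\dots,g_l\}^\perp$ and satisfy $\langle Qg_i,g_i\rangle=\omega_i^2$ and $\langle Qg_i,g_j\rangle=0$ for $i\ne j$. Both $\|Q\|$ and the $\tilde r_j$ are uniformly bounded. Put $\vartheta=e^{-2/\kappa}$ and choose $\rho(s)\le\kappa$ so that $\rho^2\|Q\|\le2$ and $\rho\tilde r_j\le\vartheta s/4$ always hold. With $T=I-\frac12\rho^2Q$ we obtain

$$\|Dz_j\|=\rho\tilde r_j\ \ (1\le j\le l+1),\qquad\|Dg_j\|=\rho\omega_j\ \ (0\le j\le l),\qquad Dg_j\perp Dz_j\ \ (1\le j\le l).$$

This gives (c). By (2.1), there are skew-adjoint $J_j$ with $\|J_j\|\le\beta$ and $J_jDz_j=Dg_j$. We take $J_j=0$ if $\omega_j=0$.

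Start from the mapping

$$\iota\Big(G\pi+\frac\kappa N\sum_{i=1}^ld_i(\cdot)f_i\Big)\iota^*.$$

It satisfies (a) and sends $\iota z_j$ to $\iota g_j$. We modify it by Lemma 2.2, always applied after adding $\nu I$.

First use the disjoint open balls of radius $s/2$ about the points $\iota z_j$, and make the mapping equal to $u\mapsto\iota g_j+J_j(u-\iota z_j)$ within distance $\vartheta s/2$ of $\iota z_j$. It now also sends $\iota'z_j$ to $\iota'g_j$.

Next, for each $j$ with $\omega_j>0$, use the disjoint open balls of radius $\rho\tau/2$ about $\iota z_j$ and $\iota'z_j$ to make the mapping constant near both points. These balls lie within distance $\vartheta s/2$ of $\iota z_j$. If $\omega_j=0$, the mapping is already constant there.

There are at most $3N$ modifications. Each changes the constants and the values by at most $\kappa$, which proves (a). Finally, (b) holds with $\eta=\min\{\vartheta\rho\tau/2,\vartheta s/4,\kappa\rho\}$.

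*Step 3. A simulation with finitely many records.* Put $s_0=\kappa$, $s_{k+1}=\eta(s_k)/3$, and $s_*=s_{2^N}$. For each subspace $V\subset E$, fix a finite ordered $s_*$-net in its closed ball of radius $2R_1$.

Given a linear mapping $U:E\to H$, start the method at $Uz_0$. We answer its queries while building a configuration and updating an integer interval $[a,b]$, initially $[0,2^N]$.

At the query $y_n$, let $V_n$ be the span of the $g_j$ defined so far. Let $\bar y_n$ be the projection of $y_n$ onto the ball of radius $R_1$. Let $\zeta_n$ be the first nearest point to $P_{V_n}U^*\bar y_n$ in the net of $V_n$. Put $k=(a+b)/2$.

- If $\zeta_n$ is within $s_k$ of an existing $z_i$ with $i\ge1$, let $i(n)$ be the first such index and replace $b$ by $k$.
- Otherwise append $\zeta_n$ as a new point $z_{i(n)}$, define $g_{i(n)}$ by (3.2), and replace $a$ by $k$.

In both cases return the answer

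$$\nu y_n+\chi(y_n)Ug_{i(n)}. \tag{3.4}$$

Round the output $y_{N+1}$ in the same way and put $z_{l+1}=\zeta_{N+1}$.

Throughout the $N$ queries, the appended points are $s_a$-separated, and every processed query satisfies $\|\zeta_n-z_{i(n)}\|\le s_b$. At the end, $b=a+1$.

The *record* $(\zeta_1,\dots,\zeta_{N+1})$ is a Borel function of $U$. It determines the configuration, the spaces $V_n$, the indices $i(n)$ and the final value of $a$. The number of possible records is bounded by a finite number $n_*$ determined by the nets.

*Step 4. Two runs with the same record.* Fix a $d$-dimensional subspace of $H$. Call a random linear mapping into it *standard* if its matrix entries are independent centered Gaussians of variance $1/d$. For standard $U$, some record has probability at least $1/n_*$. Fix this record and apply Step 2 to its configuration, with $s=s_a$.

Let $\widehat U:E^3\to H$ be standard, and put $U=\widehat U\iota$ and $U'=\widehat U\iota'$. Both are standard. By (3.3), they are independent and identically distributed conditionally on the first block of $\widehat U$. By Jensen's inequality, both produce the fixed record with probability at least $1/n_*^2$.

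Now define $y_n$ for every $U$ by using the answers (3.4) with the indices and vectors of the fixed record. This agrees with Step 3 whenever $U$ produces that record. The resulting $y_n$ depends only on $U|_{V_n}$, so it is independent of the restriction of $\widehat U$ to $(\iota V_n)^\perp$. Therefore

$$\mathbb E\|\widehat U^*\bar y_n-\iota P_{V_n}U^*\bar y_n\|^2=\mathbb E\|P_{(\iota V_n)^\perp}\widehat U^*\bar y_n\|^2\le\frac{3R_1^2\dim E}{d}.$$

The same estimate holds for the points $y_n'$ obtained from $U'$, with $\iota'$ in place of $\iota$. Also $\widehat U^*\widehat U\to I$ in probability as $d\to\infty$. These estimates do not depend on the record, and $n_*$ and $s_*$ do not depend on $d$.

For large $d$, we can thus fix a realization in which both simulations produce the record, $\|\widehat U^*\widehat U-I\|\le\kappa$, and all the errors just estimated are at most $s_*$. Since $\|U\|,\|U'\|\le2$, the rounding errors are also at most $s_*$. Put $i(N+1)=l+1$. From $2s_*+s_{a+1}\le\eta$ we obtain

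$$\|\widehat U^*\bar y_n-\iota z_{i(n)}\|\le\eta,\qquad\|\widehat U^*\bar y_n'-\iota'z_{i(n)}\|\le\eta\qquad(1\le n\le N+1). \tag{3.5}$$

*Step 5. One operator for both runs.* Define

$$Ay=\nu y+\chi(y)\,\widehat U\widehat G(\widehat U^*y).$$

Write $\widehat U=WZ$, where $W$ is an isometry and $Z=(\widehat U^*\widehat U)^{1/2}$. Then

$$\nu I+\widehat U\widehat G\widehat U^*=WZ(\widehat G+\nu I)ZW^*+\nu(I-WW^*)+\nu W(I-Z^2)W^*.$$

The first two terms act on orthogonal subspaces, and the third has norm at most $\kappa$. By (a), the sum lies in $\mathcal M(\nu-O(\kappa),L+O(\kappa))$.

For $\|y\|\ge R$, the slope of $\chi$ is at most $\kappa/\|y\|$, while $\|\widehat U\widehat G(\widehat U^*y)\|/\|y\|$ is bounded independently of $\kappa$. Lemma 2.1 therefore gives $A\in\mathcal M(\mu,1)$ for small $\kappa$.

If $n\le N$ and $\|y_n\|\le R_1$, then (b) and (3.5) show that $Ay_n$ equals (3.4). If $\|y_n\|>R_1$, both equal $\nu y_n$. The same applies to the primed run. By induction on $n$, the simulations are the true runs on $A$ from $x=Uz_0$ and $x'=U'z_0$. Denote their outputs by $y$ and $y'$.

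*Step 6. Conclusion.* Since $\|Up\|\le R$ and $Gp=-\nu p$, property (a) gives $\|AUp\|=O(\kappa)$. Hence the zero $q$ of $A$ satisfies $\|q-Up\|=O(\kappa)$. Moreover, $\|x-x'\|\le2\rho\le2\kappa$. As $\|z_0-p\|<1$, both $x$ and $x'$ are within distance one of $q$ for small $\kappa$.

It follows that $\|Ay\|,\|Ay'\|\le\varepsilon$, and so $\|y\|,\|y'\|\le R$. By (a) and (3.5),

$$\big\|\widehat U^*Ay-\iota(\nu z_{l+1}+G\pi z_{l+1})\big\|=O(\kappa).$$

Applying $\pi\iota^*$ gives $\|F\bar z_{l+1}\|\le\varepsilon+O(\kappa)$. Finally, (c), (3.5) and $K$-stability give

$$\rho(r_{l+1}-\kappa)\le\|\widehat U^*(y'-y)\|+2\eta\le\|\widehat U\|^2K\|Dz_0\|+2\eta\le(1+\kappa)K\rho+2\kappa\rho.$$

Thus $r_{l+1}\le K+O(\kappa)$, and a sufficiently small $\kappa$ proves the lemma. ∎

The coefficients $\theta_j$ allow a method to reduce its sensitivity by moving toward the origin. We control this by placing the solution far away. For a tableau, define

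$$t_j=\theta_j-\nu\sum_{i=1}^{j-1}c_{ji}t_i.$$

For $l\le N$, Lemma 2.3 gives

$$|t_j|\le r_j(1+\nu^2/\beta^2)^{N/2}. \tag{3.6}$$

We write $\mathbf 1$ for a vector all of whose coordinates are 1.

**Lemma 3.2.** In (3.1), suppose that $E_0=E_1\oplus\mathbb R^{N+1}$ and that the second component of $F(v,w)$ is $M(w-\Lambda\mathbf 1)$, where $\Lambda>0$ and $M$ is diagonal with distinct entries. Suppose that the second component of $z_0$ is $\Lambda\mathbf 1$, and write $\bar z_j=(v_j,w_j)$. Then

$$|t_j-1|\le C_M\|w_j-\Lambda\mathbf 1\|/\Lambda,$$

where $C_M$ depends only on $M$.

**Proof.** We have $w_j=\Lambda P_j(M)\mathbf 1$, where

$$P_j(\lambda)=\theta_j+\sum_{i=1}^{j-1}c_{ji}\big(\lambda(P_i(\lambda)-1)-\nu P_i(\lambda)\big).$$

The polynomial $P_j$ has degree at most $N$, and $P_j(0)=t_j$. At the $N+1$ entries of $M$, we have $|P_j-1|\le\|w_j-\Lambda\mathbf 1\|/\Lambda$. The estimate follows by Lagrange interpolation. ∎

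We can now determine the best contraction factor exactly.

**Theorem 3.2.** Let $0<\mu<1$. Suppose that a Borel $N$-evaluation method is $K$-stable on $\mathcal M(\mu,1)$ and that $S_A$ fixes the zero of $A$ for every $A$ in this class. Then

$$K\ge(1-\mu^2)^{N/2}.$$

The bound is attained by $S_A=(I-\mu A)^N$.

**Proof.** If $Aq=0$, then $\|AS_Ax\|\le\|S_Ax-q\|\le K\|x-q\|$. So the method has accuracy $K$.

Choose $\mu<\nu<L<1$ and $\beta^2=L^2-\nu^2$. Apply Lemma 3.1 on $\mathbb R^{N+1}$ with $Fw=M(w-\Lambda\mathbf 1)$ and $z_0=\Lambda\mathbf 1$, where $M$ has distinct diagonal entries in $[\nu,L]$. Then $\|w_{l+1}-\Lambda\mathbf 1\|\le(K+\delta)/\nu$. Lemma 3.2 and (3.6) give

$$1-\frac{C_M(K+\delta)}{\nu\Lambda}\le t_{l+1}\le(K+\delta)(1-\nu^2/L^2)^{-N/2}.$$

Let $\Lambda\to\infty$ and $\delta\to0$, and then let $\nu\to\mu$ and $L\to1$. This proves the lower bound. The last assertion follows from

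$$\|(I-\mu A)u-(I-\mu A)v\|^2\le(1-2\mu^2+\mu^2)\|u-v\|^2. \qquad ∎$$

Next we consider methods that must work without a given modulus of strong monotonicity.

**Theorem 3.3.** Let $0<\varepsilon\le1/40$. Suppose that a Borel $N$-evaluation method is $K$-stable and has accuracy $\varepsilon$ on $\mathcal M_+$. Then

$$K^2\ge1+\frac{2^{-18}}{N\varepsilon^2}. \tag{3.7}$$

If $N\ge1/\varepsilon$, then also

$$\ln K\ge\frac{2^{-20}}{N\varepsilon^2}. \tag{3.8}$$

**Proof.** We use Lemma 3.1 twice, with $\beta=\frac12$, $L=\frac34$, $\mu=\nu/2$ and $0<\delta\le\varepsilon$. Fix a diagonal matrix $M$ of size $N+1$ with distinct entries in $[\frac14,\frac12]$, and put $X=1/(N\varepsilon^2)$.

*Proof of (3.7).* Choose $0<\nu\le\varepsilon$ such that

$$(1+4\nu^2)^{N/2}\le2,\qquad5^{N/2}\nu\le16\varepsilon,\qquad4\nu\sqrt N(K+1)\le\delta .$$

Put $B=8\varepsilon/\nu$, $\sigma(v)=\max\{-1,\min\{1,v\}\}$ and $\phi(w)=[2-\|w-\Lambda\mathbf 1\|/B]_0^1$, where $\Lambda\ge2BC_M/\delta$. On $\mathbb R\oplus\mathbb R^{N+1}$, take

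$$F(v,w)=\big(2\nu v+16\varepsilon\phi(w)\sigma(v),\ M(w-\Lambda\mathbf 1)\big),\qquad z_0=(\tfrac12,\Lambda\mathbf 1).$$

The first component is $2\nu$-Lipschitz in $w$, and its difference quotients in $v$ lie in $[2\nu,\frac12]$. Hence $F\in\mathcal M(\nu,\frac34)$. Its zero is $(0,\Lambda\mathbf 1)$.

Consider the tableau from Lemma 3.1. The first component of $G\bar z_i$ is

$$\psi_i=\nu v_i+16\varepsilon\phi(w_i)\sigma(v_i).$$

Since $|\psi_i|\le|v_i|$, Lemma 2.3 gives $|v_i|\le5^{N/2}r_i$. By (3.6), $|t_i|\le2r_i$. If $\phi(w_i)\ne0$, then Lemma 3.2 gives $|t_i-1|\le\delta$, and hence $r_i\ge\frac38$. In all cases,

$$|\psi_i|\le64\varepsilon r_i .$$

Put $b=(r_{l+1}^2-\theta_{l+1}^2)^{1/2}\le K+1$. By (2.2), $\sum_i|c_{l+1,i}|r_i\le2\sqrt N\,b$. Therefore

$$|t_{l+1}-\theta_{l+1}|\le4\nu\sqrt N\,b\le\delta,\qquad|v_{l+1}-\tfrac12\theta_{l+1}|\le128\varepsilon\sqrt N\,b. \tag{3.9}$$

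On the other hand, $\|F\bar z_{l+1}\|\le2\varepsilon$ gives $\|w_{l+1}-\Lambda\mathbf 1\|\le8\varepsilon\le B$. Thus $\phi(w_{l+1})=1$, $|t_{l+1}-1|\le\delta$ and $|v_{l+1}|\le\frac18$.

Now (3.9) yields $\theta_{l+1}\ge1-2\delta\ge\frac34$ and $128\varepsilon\sqrt N\,b\ge\frac14$. Consequently,

$$(K+\delta)^2\ge r_{l+1}^2\ge(1-2\delta)^2+2^{-18}X.$$

Letting $\delta\to0$ proves (3.7).

*Proof of (3.8).* If $X<2^{17}$, use (3.7) and the inequality $\ln(1+u)\ge u/2$ for $0\le u\le1$. Otherwise put

$$m=\lfloor2^{-16}X\rfloor\ge2,\qquad\gamma=16m\varepsilon.$$

Since $N\varepsilon\ge1$, we have $\gamma\le\frac14$. Define $F_1$ on $\mathbb R^m$ by

$$(F_1v)(k)=\gamma\big(v(k)-v(k-1)\big)\quad(1\le k\le m),\qquad v(0)=0.$$

Its norm is at most $2\gamma$. It is strongly monotone because

$$2\langle F_1v,v\rangle=\gamma\Big(v(m)^2+\sum_{k=1}^m(v(k)-v(k-1))^2\Big).$$

Choose $0<\nu\le\gamma$ below its modulus of strong monotonicity. Apply Lemma 3.1 to

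$$F(v,w)=(F_1v,\ M(w-\Lambda\mathbf 1)),\qquad z_0=(v_0,\Lambda\mathbf 1),\qquad v_0=\frac{\mathbf 1}{2\sqrt m}.$$

For large $\Lambda$, Lemma 3.2 gives $t_{l+1}\ge\frac34$. Summing the coordinates of $F_1v_{l+1}$ gives

$$2\sqrt m\,|v_{l+1}(m)|\le\frac{2m}\gamma\|F_1v_{l+1}\|\le\frac14 .$$

Define a linear mapping $\Xi:\mathbb R\times\mathbb R^m\to\mathbb R^{m+1}$ by

$$\Xi(t,v)(k)=2^k\big(t-2\sqrt m\,v(k)\big)\qquad(0\le k\le m).$$

Put $\xi_0=\Xi(1,v_0)=(1,0,\dots,0)$ and $\xi_j=\Xi(t_j,v_j)$. The preceding estimates show that $\|\xi_{l+1}\|\ge2^{m-1}$. By linearity,

$$\xi_j=\theta_j\xi_0+\sum_{i=1}^{j-1}c_{ji}\psi_i,\qquad\text{where now }\ \psi_i=\Xi(0,F_1v_i)-\nu\xi_i .$$

The coordinate of $\Xi(0,F_1v_i)$ with index $0$ vanishes, and that with index $k\ge1$ equals $\gamma(\xi_i(k)-2\xi_i(k-1))$. Hence $\|\psi_i\|\le4\gamma\|\xi_i\|$. Lemma 2.3 gives

$$2^{m-1}\le(K+\delta)(1+64\gamma^2)^{N/2}\le(K+\delta)\exp(2^{13}m^2/X)\le(K+\delta)e^{m/8}.$$

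Letting $\delta\to0$, we obtain $\ln K\ge(m-1)\ln2-m/8\ge m/5\ge2^{-20}X$. ∎

The matching upper bound is attained by the fast extragradient scheme of [7], in the constrained form of [8], with a reduced step. Its residual estimate is known. We include the short proof together with the Lipschitz estimate that we need. Below, $N_C$ denotes the normal cone of $C$.

**Theorem 3.4.** Let $C\subset H$ be nonempty, closed and convex, let $A\in\mathcal M(0,1)$, and let $0<h\le1$. Put $x_0=x\in H$, $b_0=0$, and

$$\begin{cases}w_n=\frac1{n+1}x+\frac n{n+1}x_n,\\[2pt] y_n=w_n-\frac n{n+1}(hAx_n+b_n),\\[2pt] x_{n+1}=P_C(w_n-hAy_n),\\[2pt] b_{n+1}=w_n-hAy_n-x_{n+1}.\end{cases}$$

For $n\ge1$, the mapping $x\mapsto x_n$ uses at most $2n$ evaluations of $A$, fixes $VI(C,A)$ pointwise, and is $\exp(12nh^2)$-Lipschitz. Moreover, for every $q\in VI(C,A)$,

$$\operatorname{dist}(0,Ax_n+N_Cx_n)\le\frac{2\|x-q\|}{nh}.$$

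**Proof.** If $x\in VI(C,A)$, induction gives $x_n=x$ and $b_n=-hAx$ for $n\ge1$.

In general, put $p_n=hAx_n+b_n$ and $u_n=x_n-x$. For $n\ge1$ we have $b_n\in N_Cx_n$. Fix $n\ge0$ and let $v=w_n-x_{n+1}=hAy_n+b_{n+1}$. Lipschitz continuity gives

$$\|p_{n+1}-v\|\le\|x_{n+1}-y_n\|=\Big\|v-\frac n{n+1}p_n\Big\|,$$

and hence

$$\tfrac12(n+1)^2\|p_{n+1}\|^2-\tfrac12n^2\|p_n\|^2\le(n+1)^2\langle p_{n+1},v\rangle-n(n+1)\langle p_n,v\rangle .$$

Since $(n+1)u_{n+1}=nu_n-(n+1)v$, monotonicity gives

$$\begin{aligned}0&\le n(n+1)\langle p_{n+1}-p_n,u_{n+1}-u_n\rangle\\&=n\langle p_n,u_n\rangle-(n+1)\langle p_{n+1},u_{n+1}\rangle-(n+1)^2\langle p_{n+1},v\rangle+n(n+1)\langle p_n,v\rangle .\end{aligned}$$

Adding these inequalities shows that $\frac12n^2\|p_n\|^2+n\langle p_n,u_n\rangle$ is nonincreasing. It vanishes at $n=0$. Thus, for $n\ge1$,

$$\tfrac n2\|p_n\|^2\le\langle p_n,x-x_n\rangle\le\langle p_n,x-q\rangle,$$

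which proves the residual estimate.

Let $\Delta$ denote differences between two runs. Put $e_n=\|\Delta x_n\|^2+\|\Delta b_n\|^2$, $\bar e_n=\max_{i\le n}e_i$ and $\alpha=n/(n+1)$. Then

$$\|\Delta w_n-\Delta y_n\|\le\alpha(h\|\Delta x_n\|+\|\Delta b_n\|),\qquad\|\Delta y_n\|\le3\sqrt{\bar e_n}.$$

Firm nonexpansiveness of $P_C$ and monotonicity of $A$ give

$$\begin{aligned}e_{n+1}&\le\|\Delta w_n-h\Delta(Ay_n)\|^2\\&\le\|\Delta w_n\|^2+2h\|\Delta w_n-\Delta y_n\|\,\|\Delta y_n\|+h^2\|\Delta y_n\|^2\\&\le(1-\alpha)e_0+\alpha\|\Delta x_n\|^2+\alpha\|\Delta b_n\|^2+24h^2\bar e_n\\&\le(1+24h^2)\bar e_n .\end{aligned}$$

Here we used $2h\|\Delta b_n\|\|\Delta y_n\|\le\|\Delta b_n\|^2+h^2\|\Delta y_n\|^2$. It follows that $\|\Delta x_n\|\le\exp(12nh^2)\|\Delta x\|$. ∎

## 4. Applications

Let $K^*(N,\varepsilon)$ be the infimum of the numbers $K$ for which some Borel $N$-evaluation method is $K$-stable and has accuracy $\varepsilon$ on $\mathcal M(0,1)$. Theorems 3.3 and 3.4 give the following result.

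**Theorem 4.1.** If $0<\varepsilon\le1/40$ and $N\ge6/\varepsilon$, then

$$\frac{2^{-20}}{N\varepsilon^2}\le\ln K^*(N,\varepsilon)\le\frac{144}{N\varepsilon^2}.$$

Moreover, the following statements hold for Borel methods and $0<\varepsilon\le1/40$.

(i) Let $c\ge1$. If a method with at most $c/\varepsilon$ evaluations is $K$-stable and has accuracy $\varepsilon$ on $\mathcal M(0,1)$, then $K\ge\exp\big(2^{-20}/((c+1)\varepsilon)\big)$.

(ii) For fixed $K>1$, the least number of evaluations of a $K$-stable method with accuracy $\varepsilon$ on $\mathcal M(0,1)$ is $\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$.

(iii) On the subclass of 1-inverse-strongly monotone operators, $\lceil4/\varepsilon\rceil$ evaluations suffice for accuracy $\varepsilon$ with $K=1$.

**Proof.** The lower bound is (3.8). For the upper bound, use Theorem 3.4 with $C=H$, $n=\lfloor N/2\rfloor\ge N/3$ and $h=2/(n\varepsilon)\le1$.

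For (i), add unused queries until $N=\lceil c/\varepsilon\rceil$ and apply (3.8). Statement (ii) follows from (i) and the displayed bounds. For (iii), apply Lemma 2.4 to the nonexpansive mapping $I-2A$. ∎

Theorem 3.1 extends to all Borel methods if approximate fixed points are required to be approximate solutions, uniformly in $A$.

**Theorem 4.2.** There are no $N$, $\delta>0$ and Borel $N$-evaluation method such that, for every $A\in\mathcal M_+$ with zero $q$:

(i) $S_A$ is nonexpansive and $S_Aq=q$;

(ii) $\|x-q\|\le1$ and $\|x-S_Ax\|\le\delta$ imply $\|Ax\|\le1/40$.

**Proof.** Otherwise, apply Lemma 2.4 to $S_A$ with $8/(n+3)\le\delta$. This gives a 1-stable Borel method with accuracy $1/40$ on $\mathcal M_+$, contrary to (3.7). ∎

One might try to recover nonexpansiveness by adding memory variables or changing the norm. The next result excludes this whenever the new residual controls the original one linearly. The definition of a Borel method extends verbatim to inputs and outputs in separable Banach spaces.

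**Theorem 4.3.** Let $Y$ be a separable Banach space and $B\ge1$. There are no Borel $N$-evaluation methods producing mappings

$$E_A:H\to Y,\qquad T_A:Y\to Y,\qquad D_A:Y\to H$$

such that, for every $A\in\mathcal M_+$ with zero $q$:

(i) $E_A$ and $D_A$ are $B$-Lipschitz;

(ii) $T_A$ is nonexpansive and fixes $E_Aq$;

(iii) $\|AD_Au\|\le B\|u-T_Au\|$ for every $u\in Y$.

**Proof.** Suppose such methods exist. Apply Lemma 2.4 to $T_A$ with $u_0=E_Ax$, and output $D_Au_n$. This is a $B^2$-stable Borel method with $(n+2)N$ evaluations and accuracy $\varepsilon_n=8B^2/(n+3)$.

For large $n$ we have $\varepsilon_n\le1/40$ and $(n+2)N\ge1/\varepsilon_n$. Then (3.8) gives

$$2\ln B\ge\frac{2^{-26}(n+3)^2}{(n+2)NB^4},$$

which fails as $n\to\infty$. ∎

**Remark 4.1.**

(i) In the sense of Theorems 3.1, 4.2 and 4.3, the variational inequality in [1] cannot be absorbed into the family of nonexpansive mappings at a fixed finite cost per step. The passage from inverse-strongly monotone to monotone Lipschitz operators is therefore a real enlargement of the problem.

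(ii) The lower bounds concern the worst case over arbitrarily close starting points. They are consistent with the results of Zhang et al. [21], who obtain nearly optimal cost together with reproducibility for perturbations of a size prescribed in advance.

(iii) Lemma 3.1 uses arbitrarily large dimension and a deterministic method. We make no claim for a fixed finite dimension or for randomized methods. The numerical constants in Theorem 4.1 have not been optimized.

## References

1. Peng, J-W: Some extragradient methods for common solutions of generalized equilibrium problems and fixed points of nonexpansive mappings. Fixed Point Theory Appl. 2011, 12 (2011)
2. Zarantonello, EH: Solving functional equations by contractive averaging. Technical Report 160, Mathematics Research Center, University of Wisconsin (1960)
3. Lions, J-L, Stampacchia, G: Variational inequalities. Comm. Pure Appl. Math. 20, 493–519 (1967)
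4. Korpelevich, GM: The extragradient method for finding saddle points and other problems. Ekonom. i Mat. Metody 12, 747–756 (1976)
5. Tseng, P: On linear convergence of iterative methods for the variational inequality problem. J. Comput. Appl. Math. 60, 237–252 (1995)
6. Yoon, T, Ryu, EK: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. ICML (2021)
7. Lee, S, Kim, D: Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. NeurIPS (2021)
8. Cai, Y, Oikonomou, A, Zheng, W: Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. ICML (2024)
9. Diakonikolas, J: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. COLT (2020), arXiv:2002.08872
10. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. ICML (2022)
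11. Gorbunov, E, Loizou, N, Gidel, G: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. AISTATS (2022)
12. Burrage, K, Butcher, JC: Stability criteria for implicit Runge–Kutta methods. SIAM J. Numer. Anal. 16, 46–57 (1979)
13. Dahlquist, G, Jeltsch, R: Reducibility and contractivity of Runge–Kutta methods revisited. BIT 46, 567–587 (2006)
14. Sanz-Serna, JM, Zygalakis, KC: Contractivity of Runge–Kutta methods for convex gradient systems. SIAM J. Numer. Anal. 58, 2079–2092 (2020)
15. Ryu, EK: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. 182, 233–273 (2020)
16. Attia, A, Koren, T: Algorithmic instabilities of accelerated gradient descent. NeurIPS (2021)
17. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
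18. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. NeurIPS (2016)
19. John, F: Rotation and strain. Comm. Pure Appl. Math. 14, 391–413 (1961)
20. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. 27, 640–660 (2017)
21. Zhang, L, Yang, J, Karbasi, A, He, N: Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. NeurIPS (2023)
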